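\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\hood}{N^{\max}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\defeq}{:=}

\begin{document}

\begin{center}
  {\Large\bf Fano's inequality and the duality of metric entropy \\[2pt]
    up to a logarithm}

  \vspace{.3cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We show that metric entropy is self-dual up to logarithms of the entropy
  itself. Let $K$ and $T$ be symmetric convex sets, each metrized by the other
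  through a bounded bilinear form. If $e^k$ balls of radius $\delta$ cover $K$,
  then $\exp(Ck\log(2+k))$ balls of radius $C\delta\log(2+k)$ cover $T$. The
  constant $C$ is universal, and there is no assumption on dimension or
  geometry. Thus Pietsch's duality conjecture, recently disproved in its
  original form, holds up to these logarithms. In particular, the entropy
  numbers of any operator between real Banach spaces have the same polynomial
  decay exponent as those of its adjoint. The proof combines an iterated
  distance-based Fano inequality with a volume argument. It also yields a
  converse for deterministic interactive computation of bilinear forms on
  symmetric convex sets, and entropy bounds for purely private estimation over
  symmetric convex function classes.
\end{abstract}

\section{Introduction}

Metric entropy enters minimax theory in two ways. Lower bounds by Fano's method
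require many well-separated parameters~\cite{YangBa99}, while upper bounds often
require a small net of the linear functionals that define the loss. Whether
these two counts are comparable for symmetric convex sets is the duality problem
for metric entropy. It was posed by Pietsch in 1972~\cite{Pietsch72}, has a long
history in geometric functional
analysis~\cite{KonigMi87,BourgainPaSzTo89,ArtsteinMiSz04,ArtsteinMiSzTo04,Milman07},
and also arises in learning theory~\cite{HuPeRe22}.

To state it, let $K$ and $T$ be nonempty convex sets, symmetric about the
origin, in two real vector spaces, and let $\ip{\cdot}{\cdot}$ be a bilinear
form bounded on $K \times T$. These assumptions are in force throughout. Each
set induces a pseudometric on the other:
\begin{equation*}
  \rho(x,x') \defeq \sup_{t \in T} |\ip{x-x'}{t}|
  \qquad \mbox{and} \qquad
  \rho(t,t') \defeq \sup_{x \in K} |\ip{x}{t-t'}|.
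\end{equation*}
Let $\cov_K(\delta)$ be the least number of closed $\rho$-balls of radius
$\delta$, centered in $K$, that cover $K$, and define $\cov_T(\delta)$ likewise.
The conjecture was that
\begin{equation}
  \label{eqn:duality}
  \log \cov_T(a\delta) \le b \log \cov_K(\delta)
\end{equation}
for universal constants $a$ and $b$. This is true when one of the two normed
spaces is Hilbertian~\cite{ArtsteinMiSz04}, and it is true with factors
polylogarithmic in the dimension~\cite{Milman07}. A recent
counterexample~\cite{OpenAI26} shows that it is false in general. This leaves
the question of how badly it can fail when the dimension is unrestricted. To our
knowledge, it was not known whether an entropy of order $\delta^{-p}$ on one
side forces an entropy of at most $\delta^{-p-o(1)}$ on the other.

We show that the failure is at most logarithmic in the entropy: with
$k = \log\cov_K(\delta)$, inequality~\eqref{eqn:duality} always holds for
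$a = b = C\log(2+k)$. Our starting point is the observation of Duchi and
Wainwright~\cite{DuchiWa13} that a calculation with mutual information can take
the place of a calculation with packings. For a finite pseudometric space
$(\mc{V},\rho)$, let $\hood_\tau$ be the largest number of points in a closed
ball of radius $\tau$. Their Proposition~1 implies the following bound, in which
$V$ need not be uniform.

\begin{lemma}[Distance-based Fano inequality]
  \label{lemma:fano}
  Suppose that $\hood_\tau < |\mc{V}|$. Then for any $\mc{V}$-valued random
  variables $V$ and $\widehat{V}$,
  \begin{equation*}
    \P(\rho(\widehat{V},V) > \tau) \ge
    \frac{H(V \mid \widehat{V}) - \log \hood_\tau - \log 2}{
      \log(|\mc{V}|/\hood_\tau)}.
  \end{equation*}
\end{lemma}

This point of view suits the duality problem because mutual information is
symmetric. A small net on one side of the pairing limits the information that
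must be disclosed about the other side, and Lemma~\ref{lemma:fano} converts the
undisclosed information back into distance. We iterate this exchange in
Section~\ref{sec:main}. Duchi and Wainwright close by asking whether their
inequalities can prove new converse results. Section~\ref{sec:consequences}
gives one for interactive communication, along with consequences for operators
and for private estimation. Logarithms are natural, and $c, C$ denote positive
universal constants whose values may change from line to line.

\section{Duality from two packing inequalities}
\label{sec:main}

Our main result bounds the entropies of both $K$ and $T$ in terms of a single
quantity, the \emph{convexified packing number} of Artstein, Milman, Szarek and
Tomczak-Jaegermann~\cite{ArtsteinMiSzTo04}. Let $\Mhat(\delta)$ be the supremum
of the lengths of sequences $(x_1,t_1),(x_2,t_2),\ldots$ in $K \times T$ such
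that
\begin{equation}
  \label{eqn:convexified}
  \ip{x_i - x_j}{t_i} > \delta \qquad \mbox{for all } j < i.
\end{equation}
The points $x_i$ are more than $\delta$ apart, so that
\begin{equation}
  \label{eqn:trivial}
  \Mhat(2\delta) \le \cov_K(\delta).
\end{equation}

\begin{theorem}
  \label{theorem:main}
  Suppose that $\log \Mhat(\delta) \le k < \infty$. For all positive integers
  $a, b$ with $\binom{a+b}{a} \ge k$,
  \begin{equation*}
    \max\big\{\log\cov_K(Ca\delta),\ \log\cov_T(Ca\delta)\big\} \le C b k.
  \end{equation*}
\end{theorem}

Three choices of $(a,b)$ make the statement more transparent.

\begin{corollary}
  \label{corollary:duality}
  If $\log\cov_K(\delta) \le k$, then
  \begin{equation}
    \label{eqn:log-duality}
    \log \cov_T\big(C\delta\log(2+k)\big) \le C k\log(2+k).
  \end{equation}
  If also $k \ge 1$, then for every positive integer $r$,
  \begin{equation}
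    \label{eqn:power-duality}
    \log\cov_T(Cr\delta) \le C r k^{1+1/r}
    \qquad \mbox{and} \qquad
    \log\cov_T(Crk^{1/r}\delta) \le C r k.
  \end{equation}
\end{corollary}

\begin{proof}
  Use the bound~\eqref{eqn:trivial} and Theorem~\ref{theorem:main}. Since
  $\binom{2a}{a} \ge 2^a$, we may take $a = b = \lceil \log_2(2+k) \rceil$.
  Since $\binom{r+b}{r} \ge (b/r)^r$, we may also take
  $(a,b) = (r, \lceil rk^{1/r} \rceil)$, or the same pair in reverse order.
\end{proof}

Earlier results of this kind restrict either the geometry or the dimension.
Bourgain, Pajor, Szarek and Tomczak-Jaegermann~\cite{BourgainPaSzTo89} showed
that polynomial rates are preserved under hypotheses such as uniform convexity.
The paper~\cite{ArtsteinMiSzTo04} proves that $\Mhat$ is self-dual, and obtains
inequality~\eqref{eqn:duality} when one of the spaces has nontrivial type, with
constants depending on that space. In dimension $d$, K\"onig and
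V.~Milman~\cite{KonigMi87} proved duality when $k$ is at least proportional to
$d$, and E.~Milman~\cite{Milman07} proved it for all $k$ with $a = O(\log d)$
and $b = O(\log d\log\log d)$. The difficult range is therefore $k \ll d$. There
the dimension can be exponential in $k$ or larger, and the
bound~\eqref{eqn:log-duality} replaces $\log d$ by $\log k$.

We deduce Theorem~\ref{theorem:main} from two inequalities. The first is
discrete, and applies to sets whose diameter is polynomial in $k$. The second is
a volume bound that reduces the problem to such sets. By rescaling the form, we
may assume $\delta = 1$. If $\Mhat(1) = 1$, then $|\ip{x}{t}| \le 1/2$ on
$K \times T$, and one ball of radius $1$ covers each set. So in
Sections~\ref{sec:discrete} and~\ref{sec:continuous} we assume
\begin{equation*}
  2 \le M \defeq \Mhat(1) < \infty.
\end{equation*}

\subsection{The discrete inequality}
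\label{sec:discrete}

\begin{proposition}
  \label{proposition:discrete}
  Let $\mc{V}$ be a finite subset of $K$ or of $T$ with diameter at most $D$,
  where $D$ is a positive integer, and set $\kappa \defeq \log(4DM)$. If
  $\hood_\tau < |\mc{V}|$ and the positive integers $a,b$ satisfy
  $\binom{a+b}{a} \ge D^2\kappa$, then
  \begin{equation}
    \label{eqn:discrete}
    \frac{\tau}{2}\left(1 - \frac{b\kappa + \log 2}{
        \log(|\mc{V}|/\hood_\tau)}\right) \le 4a + 5.
  \end{equation}
\end{proposition}

The left-hand side has the form of a Fano bound on the risk in an experiment
with mutual information $b\kappa$. The convexified packing number enters the
proof only through the next lemma, which says that the correlation in any
coupling can be nearly reproduced with little information. Couplings with
constrained information also appear in recent proofs of the majorizing measure
theorem~\cite{Liu25,Zadik26}.

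\begin{lemma}
  \label{lemma:coupling}
  Let $(X,Y)$ be a finitely supported random element of $K \times T$, and let
  $D$ be a positive integer such that $|\ip{x-x'}{t-t'}| \le 2D$ for all values
  $x,x'$ of $X$ and $t,t'$ of $Y$. Then there is a pair $(X',Y')$ with the same
  two marginal distributions such that
  \begin{equation*}
    I(X';Y') \le \log(4DM)
    \qquad \mbox{and} \qquad
    \E\ip{X'}{Y'} \ge \E\ip{X}{Y} - 2.
  \end{equation*}
\end{lemma}

When $K$ has a small net, a statement of this kind is immediate: quantize $X$,
and resample $Y$ given only the quantized value. Working with $M$ takes slightly
more effort.

\begin{proof}
  Let $(X_i,Y_i)$, for $i = 1,\ldots,n$, be independent copies of $(X,Y)$, where
  $n = DM$. For $i \ne j$, draw a directed edge $i \to j$ when
  $\ip{X_j}{Y_i} \ge \ip{X_i}{Y_i} - 1$. Remove vertex-disjoint directed cycles
  until the set $R$ of remaining vertices spans no cycle. We can order $R$ so
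  that all of its edges point forward. In this order its pairs satisfy
  condition~\eqref{eqn:convexified} with $\delta = 1$, and hence $|R| \le M$.

  Let $\sigma$ be the permutation that follows the removed cycles and fixes $R$,
  and let $\iota$ be an independent uniform index. The pair
  $(X_{\sigma(\iota)}, Y_\iota)$ has the marginals $P_X$ and $P_Y$, and its
  expected pairing is at least $\E\ip{X}{Y} - 1$. Write its law as
  $(1-\eta)Q_0 + \eta Q_1$, where $Q_0$ and $Q_1$ are the conditional laws given
  $\iota \notin R$ and $\iota \in R$, so that $\eta \le 1/D$. (A component of
  weight zero is omitted.) Since $\sigma$ has no fixed points outside $R$,
  \begin{equation*}
    (1-\eta) Q_0(x,t) \le \frac1n \sum_{i \ne j} \P(X_j = x, Y_i = t)
    \le n P_X(x) P_Y(t).
  \end{equation*}

  Let $Q_1'$ be the product of the marginals of $Q_1$, and let $(X',Y')$ have
  law $(1-\eta)Q_0 + \eta Q_1'$. The marginals are unchanged. The expected
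  pairings under $Q_1$ and $Q_1'$ differ by half the mean of $\ip{x-x'}{t-t'}$
  over two independent draws from $Q_1$, so this replacement costs at most
  $\eta D \le 1$. Finally, $Q_1' \le \eta^{-2} P_X \otimes P_Y$, and convexity
  of the Kullback--Leibler divergence gives
  \begin{equation*}
    I(X';Y') \le (1-\eta)\log\frac{n}{1-\eta} + \eta\log\frac{1}{\eta^2}
    \le \log n + 2\log 2. \qedhere
  \end{equation*}
\end{proof}

We now prove Proposition~\ref{proposition:discrete}. The idea is to ask a
sequence of questions about a random point $V \in \mc{V}$, each of which moves
its conditional mean by a large amount. Lemma~\ref{lemma:coupling} erases all
but $\kappa$ units of the information in the answers while nearly preserving
these movements. Fano's inequality then supplies further questions. In the end
there are too many movements for the information available.

\begin{proof}[Proof of Proposition~\ref{proposition:discrete}]
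  The statement of Lemma~\ref{lemma:coupling} treats $K$ and $T$ alike, so it
  suffices to consider $\mc{V} \subset T$. Given a distribution $\pi$ on
  $\mc{V}$, a \emph{scheme of length $m$ for $\pi$} consists of finitely
  supported random variables $(V, W_1,\ldots,W_m)$ with $V \sim \pi$, together
  with $K$-valued variables $X_1,\ldots,X_m$, where $X_l$ is a function of
  $W_1^l = (W_1,\ldots,W_l)$. Its \emph{value} is
  \begin{equation}
    \label{eqn:value}
    \sum_{l=1}^m \E\big\langle X_l - \E[X_l \mid W_1^{l-1}],\, V \big\rangle
    = \sum_{l=1}^m \E\big\langle X_l,\,
    \E[V \mid W_1^l] - \E[V \mid W_1^{l-1}] \big\rangle.
  \end{equation}
  Let $G_m(\pi)$ be the supremum of the values of all such schemes.

  \smallskip
  \emph{Step 1: erasure.} We claim that any scheme of length $m$ for $\pi$ can
  be replaced by one with $I(V;W_1^m) \le \kappa$, at a loss of at most $4m$ in
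  value. By convexity and symmetry,
  \begin{equation*}
    \bar{X} \defeq \frac{1}{2m}\sum_{l=1}^m
    \big(X_l - \E[X_l \mid W_1^{l-1}]\big)
  \end{equation*}
  belongs to $K$. It is a function of $W_1^m$, and the value of the scheme is
  $2m\,\E\ip{\bar{X}}{V}$. Apply Lemma~\ref{lemma:coupling} to $(\bar{X},V)$ to
  obtain $(\bar{X}',V')$. Given this pair, draw a new copy of $W_1^m$ from its
  original conditional law given $\bar{X} = \bar{X}'$. The new copy has the same
  law as the old one, so the conditional expectations $\E[X_l \mid W_1^{l-1}]$
  are the same functions as before. The new scheme therefore has value
  $2m\,\E\ip{\bar{X}'}{V'}$. Its information is at most
  $I(V';\bar{X}') \le \kappa$ by data processing, which proves the claim.

  \smallskip
  \emph{Step 2: an upper bound.} For $x \in K$, the function
  $v \mapsto \ip{x}{v}$ oscillates by at most $D$ on $\mc{V}$. Hence the $l$th
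  term on the right of equation~\eqref{eqn:value} is at most $D$ times the
  expected total variation distance between the laws of $V$ given $W_1^l$ and
  given $W_1^{l-1}$. By the inequalities of Pinsker and Jensen, this is at most
  $D\,(I(V;W_l \mid W_1^{l-1})/2)^{1/2}$. We apply this bound after erasure, and
  sum using the chain rule and the Cauchy--Schwarz inequality, to obtain
  \begin{equation}
    \label{eqn:upper}
    G_m(\pi) \le 4m + D\sqrt{m\kappa/2}.
  \end{equation}

  \smallskip
  \emph{Step 3: a single question.} Set $L \defeq \log(|\mc{V}|/\hood_\tau)$ and
  \begin{equation*}
    \varphi_{a,b}(\pi) \defeq \frac{\tau}{2L}
    \big(H(\pi) - \log\hood_\tau - \log 2 - b\kappa\big) - 4a.
  \end{equation*}
  Taking $W_1 = V$, and choosing $X_1$ to nearly maximize
  $\ip{X_1}{V - \E V}$, shows that $G_1(\pi) \ge \E\rho(V,\E V)$. If
  $\widehat{v}$ is a point of $\mc{V}$ nearest to $\E V$, then
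  $\rho(V,\widehat{v}) \le 2\rho(V,\E V)$. Lemma~\ref{lemma:fano}, applied to
  the constant estimator $\widehat{v}$, now gives
  \begin{equation}
    \label{eqn:base}
    G_1(\pi) \ge \frac{\tau}{2}\,\P(\rho(\widehat{v},V) > \tau)
    \ge \varphi_{0,0}(\pi).
  \end{equation}

  \smallskip
  \emph{Step 4: iteration.} We claim that for all integers $a,b \ge 0$ and all
  $\pi$,
  \begin{equation}
    \label{eqn:lower}
    G_m(\pi) \ge m\,\varphi_{a,b}(\pi),
    \qquad \mbox{where } m = \binom{a+b}{a}.
  \end{equation}
  If $a = 0$ or $b = 0$, then $m = 1$ and this follows from the
  bound~\eqref{eqn:base}. Otherwise we induct on $a+b$, writing $m = m_1 + m_2$
  with $m_1 = \binom{a+b-1}{a-1}$ and $m_2 = \binom{a+b-1}{a}$.

  Fix $\zeta > 0$. By the induction hypothesis for $(a-1,b)$ and Step~1, there
  is a scheme of length $m_1$ for $\pi$, with $I(V;W_1^{m_1}) \le \kappa$, whose
  value is at least
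  \begin{equation*}
    m_1\varphi_{a-1,b}(\pi) - 4m_1 - \zeta = m_1\varphi_{a,b}(\pi) - \zeta.
  \end{equation*}
  Let $\pi_w$ be the law of $V$ given $W_1^{m_1} = w$. For each $w$, the
  induction hypothesis for $(a,b-1)$ provides a scheme of length $m_2$ for
  $\pi_w$ with value at least $m_2\varphi_{a,b-1}(\pi_w) - \zeta$. On the event
  $W_1^{m_1} = w$, append this scheme, drawing its variables from their
  conditional law given $V$. The average of $H(\pi_w)$ over $w$ is
  $H(V \mid W_1^{m_1}) \ge H(\pi) - \kappa$. Since $\varphi_{a,b-1}$ is affine
  in the entropy, the appended terms contribute at least
  $m_2\varphi_{a,b}(\pi) - \zeta$ to the value. Adding the two contributions and
  letting $\zeta \to 0$ proves the claim~\eqref{eqn:lower}.

  \smallskip
  Finally, take $\pi$ uniform and $m = \binom{a+b}{a} \ge D^2\kappa$. The
  bounds~\eqref{eqn:upper} and~\eqref{eqn:lower} give
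  $\varphi_{a,b}(\pi) \le 5$, which is inequality~\eqref{eqn:discrete}.
\end{proof}

The recursion in Step~4 trades information against the number of erasures. It
has the same form as the binomial trade-off between memory and recomputation in
checkpointing~\cite{Griewank92}.

\subsection{The volume inequality}
\label{sec:continuous}

Proposition~\ref{proposition:discrete} does not suffice on its own, because the
diameters of $K$ and $T$ may be exponential in $\log M$. At large scales,
however, both sets are effectively of dimension $O(\log M)$, and a volume ratio
controls their entropy.

\begin{proposition}
  \label{proposition:volume}
  With $J \defeq \lceil \log M \rceil + 1$, we have
  \begin{equation*}
    \max\big\{\cov_K(96J^3),\ \cov_T(96J^3)\big\} \le M^2.
  \end{equation*}
\end{proposition}

\noindent The proof, in Appendix~\ref{sec:proof-volume}, uses the classical
device of a submatrix of maximal determinant (e.g.,~\cite{GoreinovTy01}). We can
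now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
  We may assume $k = \log M \ge \log 2$. Set $D = 192J^3$ and
  $\kappa = \log(4DM)$, so that $\kappa \le Ck$. Since
  $\binom{a+b}{a} \ge \max\{k,2\}$, there is a universal integer $q$ for which
  \begin{equation*}
    D^2\kappa \le \binom{a+b}{a}^q \le \binom{qa+qb}{qa}.
  \end{equation*}
  By Proposition~\ref{proposition:volume}, the set $T$ is a union of at most
  $M^2$ pieces of diameter at most $D$. Let $\tau = 16qa + 20$, and let $\mc{V}$
  be a finite subset of one piece, with at least two points, whose points are
  more than $\tau$ apart. Then $\hood_\tau = 1$, and
  Proposition~\ref{proposition:discrete} with the pair $(qa,qb)$ gives
  $\log|\mc{V}| \le 2(qb\kappa + \log 2)$. A maximal separated subset is a
  $\tau$-net of its piece. Hence
  \begin{equation*}
    \log\cov_T(\tau) \le 2k + 2qb\kappa + 2\log 2 \le Cbk.
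  \end{equation*}
  The same argument applies to $K$.
\end{proof}

\subsection{How much must be lost}

The counterexample~\cite{OpenAI26} shows that $a$ and $b$ in
inequality~\eqref{eqn:duality} cannot both be bounded. Keeping track of sizes in
a construction of that type gives the following quantitative statement.

\begin{proposition}
  \label{proposition:example}
  For all integers $a \ge 1$ and $r \ge e^{Ca}$, there are finite-dimensional
  symmetric convex sets $K,T$, a radius $\delta > 0$, and a number $k$ with
  $r \le k \le r^{\exp(Ca)}$, such that
  \begin{equation*}
    \log\cov_K(\delta) \le k
    \qquad \mbox{and} \qquad
    \log\cov_T(a\delta) \ge k\sqrt{r}.
  \end{equation*}
\end{proposition}

\noindent Appendix~\ref{sec:proof-example} contains the proof. Consequently, if
the radius is inflated by a large fixed factor $a$, the worst-case dual entropy
exceeds $k$ by a power of $k$, and the exponent of this power tends to zero as
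$a$ grows. It is at least $e^{-Ca}$ by Proposition~\ref{proposition:example},
and at most $C/a$ by the bound~\eqref{eqn:power-duality}. Taking instead
$r = \lceil e^{C'a} \rceil$ with $C'$ large shows that the factor $\log(2+k)$ in
the radius of inequality~\eqref{eqn:log-duality} cannot be replaced by
$o(\log\log k)$.

\section{Consequences for operators, communication and estimation}
\label{sec:consequences}

\subsection{Entropy numbers of operators}

Pietsch's question was originally about operators. For a bounded linear map
$u : X \to Y$ between real Banach spaces, the entropy number $e_n(u)$ is the
infimum of the radii $\delta$ such that $2^{n-1}$ balls of radius $\delta$ in
$Y$ cover the image of the unit ball of $X$.

\begin{corollary}
  \label{corollary:operators}
  For every such $u$, and all positive integers $n$ and $m \ge Cn\log(n+1)$,
  \begin{equation*}
    e_m(u^*) \le C\log(n+1)\, e_n(u)
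    \qquad \mbox{and} \qquad
    e_m(u) \le C\log(n+1)\, e_n(u^*).
  \end{equation*}
  In particular, if $\alpha > 0$ and $e_n(u) \le n^{-\alpha}$ for all $n$, then
  \begin{equation}
    \label{eqn:rates}
    e_m(u^*) \le C_\alpha\, m^{-\alpha}\log^{1+\alpha}(m+1)
    \qquad \mbox{for all } m,
  \end{equation}
  where $C_\alpha$ depends only on $\alpha$. The same implication holds with $u$
  and $u^*$ exchanged.
\end{corollary}

Thus the supremum of the exponents $\alpha$ with $e_n = O(n^{-\alpha})$ is the
same for $u$ and $u^*$, with no condition on $X$ or $Y$.

\begin{proof}
  Let $K$ and $T$ be the unit balls of $X$ and $Y^*$, with $\ip{x}{t} = t(ux)$.
  The two pseudometrics are $\|u(x-x')\|$ and $\|u^*(t-t')\|$. If
  $\delta > e_n(u)$, then $\cov_K(2\delta) \le 2^{n-1}$, and the first
  inequality follows from Corollary~\ref{corollary:duality}. Exchanging $K$ and
  $T$ gives the second. For the bound~\eqref{eqn:rates}, take
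  $n = \lfloor cm/\log(m+1) \rfloor$. For the boundedly many $m$ with $n = 0$,
  use $e_m(u^*) \le \|u\| = e_1(u)$.
\end{proof}

\subsection{A converse for interactive computation}

Suppose that one party holds $x \in K$, another holds $t \in T$, and they wish
to approximate $\ip{x}{t}$. For general input sets, the direction and order of
communication matter greatly. For example, if $x$ ranges over $\{-1,1\}^d$ and
$t$ over the coordinate vectors, then $\lceil \log_2 d \rceil$ bits suffice in
one direction, while $d$ bits are needed in the other to achieve error less
than $1$. On symmetric convex sets, a single message is nearly optimal.

\begin{corollary}
  \label{corollary:communication}
  Suppose that a deterministic protocol exchanges at most $n \ge 1$ bits, in any
  number of rounds, after which a designated party outputs $\ip{x}{t}$ to within
  $\delta$ for every $(x,t) \in K \times T$. Then
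  \begin{equation*}
    \max\big\{\log\cov_K(\delta'),\ \log\cov_T(\delta')\big\}
    \le Cn\log(2+n),
    \qquad \mbox{where } \delta' = C\delta\log(2+n).
  \end{equation*}
  Hence a single message of $Cn\log(2+n)$ bits, sent in either direction, lets
  the receiver compute $\ip{x}{t}$ to within $\delta'$.
\end{corollary}

\begin{proof}
  By symmetry, assume that the holder of $t$ produces the output. We use the
  usual fooling set argument~\cite{KushilevitzNi97}. If $(x_i,t_i)$ and
  $(x_j,t_j)$ have the same transcript, then so does $(x_j,t_i)$. The outputs on
  $(x_i,t_i)$ and $(x_j,t_i)$ then agree, so $\ip{x_i-x_j}{t_i} \le 2\delta$.
  Thus $\Mhat(2\delta) \le 2^n$, and Theorem~\ref{theorem:main} applies with
  $a = b = \lceil \log_2(2+n) \rceil$. For the last claim, the sender names a
  nearest point of a $\delta'$-net.
\end{proof}

\subsection{Private estimation of a distribution}

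Our last application is a minimax problem in which the natural hypothesis
concerns the test functions, whereas the difficulty is governed by the entropy
of the parameter set. Let $\mc{F}$ be a symmetric convex class of measurable
functions from a sample space $\mc{X}$ to $[-1,1]$. Assume that $\mc{F}$ is
totally bounded in the oscillation seminorm $\sup f - \inf f$, which is twice
the uniform norm modulo constants, and let $\cov_{\mc{F}}$ denote its covering
numbers in this seminorm. On the set $\mc{P}$ of all distributions on $\mc{X}$,
consider the loss
\begin{equation*}
  \rho(P,Q) = \sup_{f \in \mc{F}} |\E_P f - \E_Q f|.
\end{equation*}
An estimator is $\varepsilon$-differentially private if changing one observation
changes the probability of every event by a factor of at most $e^\varepsilon$.
Let $n_\varepsilon(\alpha)$ be the least i.i.d.\ sample size for which some such
estimator satisfies $\rho(\widehat{P},P) \le \alpha$ with probability at least
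$3/4$, for every $P \in \mc{P}$.

\begin{corollary}
  \label{corollary:privacy}
  Suppose that $k = \log\cov_{\mc{F}}(\delta) \ge 1$, and let
  $\ell = \log(2+k)$. Then for all $\varepsilon > 0$,
  \begin{equation*}
    n_\varepsilon\Big(\frac{c\delta}{\ell}\Big)
    \ge \frac{1}{\varepsilon}\Big(\frac{ck}{\ell} - 1\Big)
    \qquad \mbox{and} \qquad
    n_\varepsilon(C\delta\ell)
    \le C\Big(\frac{k}{\delta^2} + \frac{k}{\varepsilon\delta}\Big).
  \end{equation*}
\end{corollary}

The standard upper bound for general classes~\cite{BlumLiRo08} uses a net of
empirical distributions, and involves the product $k\log|\mc{X}|$. For symmetric
convex classes, Corollary~\ref{corollary:privacy} removes the dependence on the
sample space. Its lower bound requires no construction of separated
distributions. Apart from duality, the proof uses the standard packing
argument~\cite{HardtTa10} and the exponential mechanism~\cite{McSherryTa07}.

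\begin{proof}
  Take $K = \mc{F}$ and $T = \mc{P} - \mc{P}$, paired by integration. The
  induced pseudometric on $\mc{F}$ is that of the oscillation seminorm.

  For the lower bound, suppose that $n$ observations give accuracy $\alpha$, and
  let $V$ be uniform on $m \ge 2$ distributions that are more than $2\alpha$
  apart. Privacy bounds all likelihood ratios of the output by
  $e^{n\varepsilon}$, so $I(V;\widehat{P}) \le n\varepsilon$.
  Lemma~\ref{lemma:fano} with $\tau = 0$, applied to the nearest-point decoder,
  gives $\log m \le \frac43(n\varepsilon + \log 2)$. The differences of points
  in a maximal separated set form a $4\alpha$-net of $T$, and so
  \begin{equation*}
    k' \defeq \log\cov_T(4\alpha) \le 3(n\varepsilon + 1).
  \end{equation*}
  If $k' \ge k$, the claim follows. Otherwise $\log(2+k') \le \ell$, and
  Corollary~\ref{corollary:duality} with $K$ and $T$ exchanged gives
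  $\log\cov_{\mc{F}}(C\alpha\ell) \le Ck'\ell$. For $\alpha = c\delta/\ell$,
  this yields $k \le C\ell(n\varepsilon+1)$.

  For the upper bound, note that $T$ contains a translate of $\mc{P}$. By
  Corollary~\ref{corollary:duality}, there is a $C\delta\ell$-net $\mc{Q}$ of
  $\mc{P}$ with $\log|\mc{Q}| \le Ck\ell$. With $P_n$ the empirical
  distribution, output $Q \in \mc{Q}$ with probability proportional to
  $\exp(-n\varepsilon\rho(Q,P_n)/4)$. One observation changes $\rho(Q,P_n)$ by
  at most $2/n$, so this estimator is $\varepsilon$-differentially private. A
  union bound over $\mc{Q}$,  and Hoeffding's inequality over a $\delta$-net of $\mc{F}$, show that each of
  the inequalities
  \begin{equation*}
    \rho(\widehat{P},P_n) \le \min_{Q \in \mc{Q}}\rho(Q,P_n)
    + \frac{4\log(8|\mc{Q}|)}{n\varepsilon},
    \qquad
    \rho(P_n,P) \le \delta + \sqrt{\frac{2(k+\log 16)}{n}}
  \end{equation*}
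  holds with probability at least $7/8$. For the stated sample size, the
  triangle inequality gives $\rho(\widehat{P},P) \le C\delta\ell$.
\end{proof}

\section{Conclusion}

Theorem~\ref{theorem:main} shows that the two metric entropies of a pair of
symmetric convex sets, and their convexified packing entropy, agree up to
logarithmic factors in radius and in size. We have not determined the optimal
factors. With an entropy loss of order $\log k$, the necessary loss in radius
lies between $\log\log k$ and $\log k$. We also do not know whether the
logarithm in the bound~\eqref{eqn:rates} can be removed, since that bound has a
hypothesis at every scale.

\appendix

\section{Proof of Proposition~\ref{proposition:volume}}
\label{sec:proof-volume}

Call $A = (\ip{x_i}{t_j})_{i,j \le n}$, with $x_i \in K$ and $t_j \in T$, a
\emph{pairing matrix} of order $n$. The matrix of order zero has
determinant~$1$.

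\paragraph{A determinant bound.} We first show that every pairing matrix of
order $n \ge 1$ satisfies
\begin{equation}
  \label{eqn:det}
  |\det A| \le (3n^2)^n M^2.
\end{equation}
Assume $A$ is invertible, with singular value decomposition
$A = O\,\mathrm{diag}(\sigma_1,\ldots,\sigma_n)\,\widetilde{O}^\top$. For
$z \in [-1,1]^n$, set
\begin{equation*}
  x(z) = \frac1n\sum_i (Oz)_i\, x_i
  \qquad \mbox{and} \qquad
  t(z) = \frac1n\sum_j (\widetilde{O}z)_j\, t_j.
\end{equation*}
Both $Oz$ and $\widetilde{O}z$ have $\ell_1$-norm at most $n$, so $x(z) \in K$
and $t(z) \in T$. Moreover,
\begin{equation*}
  (z,z') \defeq \ip{x(z)}{t(z')} = n^{-2}\sum_l \sigma_l z_l z_l'
\end{equation*}
is an inner product. Consider the points $z \in [-1,1]^n$ whose $l$th coordinate
is an integer multiple of $(3n^2/\sigma_l)^{1/2}$ for each $l$. There are at
least $\prod_l (\sigma_l/3n^2)^{1/2}$ of them, and distinct points satisfy
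$(z-z',z-z') \ge 3$. List them in nondecreasing order of $(z,z)$. If $z'$
precedes $z$, then
\begin{equation*}
  \ip{x(z)-x(z')}{t(z)}
  = \tfrac12\big[(z-z',z-z') + (z,z) - (z',z')\big] \ge \tfrac32.
\end{equation*}
The list therefore has length at most $M$, which proves
inequality~\eqref{eqn:det}.

\paragraph{A matrix of nearly maximal determinant.} Let $\lambda = 12J^3$, and
let $S \in [1,\infty)$ be the supremum of $|\det A|/\lambda^n$ over all pairing
matrices of order $0 \le n \le J$. Fix a matrix $A$, of order $n$, for which
this ratio is at least $S/2$. For matrices of order $J$,
inequality~\eqref{eqn:det} bounds the ratio by $(4J)^{-J}M^2 \le 1/8$, so
$n < J$. If $n = 0$, then $S \le 2$, so $|\ip{x}{t}| \le 2\lambda$ on
$K \times T$ and a single ball suffices. Assume then that $n \ge 1$.

Write $p(t) = (\ip{x_i}{t})_{i \le n}$ and $q(x) = (\ip{x}{t_j})_{j \le n}$. For
all $x \in K$ and $t \in T$, we have:
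\begin{enumerate}
\item[(i)] $A^{-1}p(t)$ and $A^{-\top}q(x)$ lie in $[-2,2]^n$;
\item[(ii)] $|\ip{x}{t} - q(x)^\top A^{-1}p(t)| \le 2\lambda$;
\item[(iii)] all entries of $A^{-1}$ have absolute value at most $2/\lambda$.
\end{enumerate}
Indeed, up to sign, each quantity in question is the determinant of a pairing
matrix divided by $\det A$. That matrix has order $n$ in (i), by Cramer's rule.
It has order $n+1$ in (ii), by the Schur complement formula, and order $n-1$ in
(iii), by the cofactor formula.

\paragraph{The volume ratio.} Let $B_1$ be the unit $\ell_1$-ball in $\R^n$.
Consider any subset of $T$ whose images under $p$ are more than $2\lambda$ apart
in $\ell_1$-norm. The corresponding sets $p(t) + \lambda B_1$ are disjoint, and
by (i) and (iii) they lie in $A[-4,4]^n$. The subset thus has cardinality at
most
\begin{equation*}
  \frac{8^n|\det A|}{(2\lambda)^n/n!}
  \le \Big(\frac{12n^3}{\lambda}\Big)^n M^2 \le M^2.
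\end{equation*}
By (i) and (ii), $\rho(t,t') \le 2\|p(t)-p(t')\|_1 + 4\lambda$. A maximal such
subset is therefore a net of $T$ of radius $8\lambda = 96J^3$. Transposing $A$
gives the same bound for $K$.

\section{Proof of Proposition~\ref{proposition:example}}
\label{sec:proof-example}

The construction uses contractions of multilinear forms over a finite field, a
logarithmic profile of the associated distances, and approximation by a few
centers. These ideas follow our recollection of the
counterexample~\cite{OpenAI26}, and we claim no credit for them. We give a
complete argument in order to bound the size of the example. Set
\begin{equation*}
  J = 36a, \quad h = 3^J, \quad
  N = \binom{r+h-1}{h}, \quad N' = \binom{r+h-2}{h-1}, \quad
  u = 2NhJ, \quad s = J^4(u+1)^h,
\end{equation*}
and assume $r \ge 64h^2J^4$. Choose a prime $p$ with $us \le \log p \le 2us$.

\paragraph{The sets.} Let $\mc{Z}$ be the $N$-dimensional space of symmetric
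$h$-linear forms on $\F_p^r$. Draw $w_1,\ldots,w_u \in \F_p^r$ independently and
uniformly. Say that $z \in \mc{Z}$ \emph{vanishes} on an $h$-element set of
indices if it is zero on the corresponding vectors. A nonzero form vanishes on a
given set with probability at most $h/p$, by the Schwartz--Zippel lemma. Hence
the probability that some nonzero form vanishes on $2N$ disjoint sets is at most
$p^N(u^h h/p)^{2N} < 1$. Fix vectors for which this does not occur.

Let $\mc{I}$ be the family of subsets of $\{1,\ldots,u\}$ of size at least
$(1-1/J)u$. Each nonzero $z$ admits some $I \in \mc{I}$ such that $z$ vanishes
on no $h$-element subset of $I$. To find it, delete a maximal disjoint family of
sets on which $z$ vanishes; this removes fewer than $2Nh = u/J$ indices.

The subspace $\mc{Z}_i = \{z : z(w_i,\cdot,\ldots,\cdot) = 0\}$ has codimension
at most $N'$. For $I \in \mc{I}$, let $d_I(z)$ be the least size of a set
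$S \subset I$ with $z \in \sum_{i \in S}\mc{Z}_i$, or $\infty$ if there is none.
The function $d_I$ is even and subadditive. If $d_I(z) \le h$, then $z$ vanishes
on some $h$-element subset of $I$. With $R_j = 3^j - 1$, define
\begin{equation*}
  g_{y,I}(z) \defeq \frac1J\sum_{j=0}^{J-1}\ind{d_I(z-y) \le R_j}
  \qquad \mbox{for } y \in \mc{Z},\ I \in \mc{I}.
\end{equation*}
Let $K \subset \R^{\mc{Z}}$ be the symmetric convex hull of these functions, and
let $T$ be the unit $\ell_1$-ball. For $z \ne y$, some $I$ has $d_I(z-y) > h$,
so that $g_{y,I}(y) = 1$ and $g_{y,I}(z) = 0$. The point masses in $T$ are thus
at least $1$ apart, and
\begin{equation}
  \label{eqn:example-lower}
  \log\cov_T(1/3) \ge N\log p.
\end{equation}

\paragraph{Approximation by a few centers.} Let $F = \sum \nu(y,I)\,g_{y,I}$,
where $\nu \ge 0$ has total mass at most $1$. By averaging, there is an index
$i$ such that the pairs with $i \notin I$ have mass at most $1/J$. Discard these
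pairs. Let $F_j(z)$ be the mass of the remaining pairs with $d_I(z-y) \le R_j$.

For each $j < J$, proceed as follows. While there is a point $v \in \mc{Z}$ such
that the unassigned pairs with $d_I(v-y) \le R_j$ have mass greater than $1/J$,
assign those pairs to $v$. This creates fewer than $J$ centers. Replace each
center $v$ by a fixed representative $\tilde{v}$ of its coset modulo $\mc{Z}_i$,
so that its pairs satisfy $d_I(\tilde{v}-y) \le R_j + 1$.

Let $\widetilde{F}_j(z)$ be the mass of the assigned pairs for which
$d_I(z-\tilde{v}) \le 2R_j+1$, where $\tilde{v}$ is the center of the pair. The
stopping rule, subadditivity, and the identity $3R_j + 2 = R_{j+1}$ give
\begin{equation*}
  F_j - 1/J \le \widetilde{F}_j \le F_{j+1}.
\end{equation*}
Averaging over $j$, we see that $\widetilde{F} = J^{-1}\sum_{j<J}\widetilde{F}_j$
is uniformly within $2/J$ of $F$.

\paragraph{Counting.} The function $\widetilde{F}$ is a convex combination of
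zero and of the indicators $\ind{d_I(\,\cdot - \tilde{v}) \le 2R_j+1}$, where
$I \in \mc{I}$ and $(j,\tilde{v})$ takes at most $J^2$ values. These indicators
depend on $z$ only through the bits
$\ind{z-\tilde{v} \in \sum_{l \in S}\mc{Z}_l}$ with $|S| \le h$, of which there
are at most $J^2(u+1)^h$. By Hoeffding's inequality and a union bound over the
bit patterns, some average of $s$ of these functions is uniformly within $1/J$
of $\widetilde{F}$.

Such an average is specified by the index $i$, a list of $J^2$ coset
representatives (padded if necessary), and $s$ choices from at most
$J^22^u + 1 \le e^{2u}$ functions. The logarithm of the number of possibilities
is at most
\begin{equation*}
  \log u + J^2N'\log p + 2us \le 4J^2N'\log p.
\end{equation*}
Each element of $K$ is the difference of two functions of the form $F$, each of
which has been approximated to within $3/J$. Moving the centers of the resulting
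cover into $K$ at most doubles the radius. Therefore
\begin{equation*}
  \log\cov_K(\delta) \le k \defeq 8J^2N'\log p,
  \qquad \mbox{where } \delta = \frac{12}{J} = \frac{1}{3a}.
\end{equation*}
Since $N/N' \ge r/h$, inequality~\eqref{eqn:example-lower} gives
$\log\cov_T(a\delta) \ge kr/(8hJ^2) \ge k\sqrt{r}$. Finally,
$r \le N' \le N \le r^h$ and $u \le r^{h+1}$, so that $r \le k \le r^{3h^2}$, as
required.

\begin{thebibliography}{99}
\small

\bibitem{ArtsteinMiSz04}
S.~Artstein, V.~Milman, and S.~J. Szarek.
Duality of metric entropy.
\emph{Annals of Mathematics}, 159:1313--1328, 2004.

\bibitem{ArtsteinMiSzTo04}
S.~Artstein, V.~Milman, S.~J. Szarek, and N.~Tomczak-Jaegermann.
On convexified packing and entropy duality.
\emph{Geometric and Functional Analysis}, 14:1134--1141, 2004.

\bibitem{BlumLiRo08}
A.~Blum, K.~Ligett, and A.~Roth.
A learning theory approach to non-interactive database privacy.
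In \emph{ACM Symposium on Theory of Computing}, 2008.

\bibitem{BourgainPaSzTo89}
J.~Bourgain, A.~Pajor, S.~J. Szarek, and N.~Tomczak-Jaegermann.
On the duality problem for entropy numbers of operators.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in
Mathematics 1376. Springer, 1989.

\bibitem{DuchiWa13}
J.~C. Duchi and M.~J. Wainwright.
Distance-based and continuum Fano inequalities with applications to statistical
estimation. arXiv:1311.2669, 2013.

\bibitem{GoreinovTy01}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
\emph{Contemporary Mathematics}, 280:47--51, 2001.

\bibitem{Griewank92}
A.~Griewank.
Achieving logarithmic growth of temporal and spatial complexity in reverse
automatic differentiation.
\emph{Optimization Methods and Software}, 1:35--54, 1992.

\bibitem{HardtTa10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
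In \emph{ACM Symposium on Theory of Computing}, 2010.

\bibitem{HuPeRe22}
L.~Hu, C.~Peale, and O.~Reingold.
Metric entropy duality and the sample complexity of outcome
indistinguishability.
In \emph{Algorithmic Learning Theory}, 2022.

\bibitem{KonigMi87}
H.~K\"onig and V.~Milman.
On the covering numbers of convex bodies.
In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in
Mathematics 1267. Springer, 1987.

\bibitem{KushilevitzNi97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{Liu25}
J.~Liu.
Simple and sharp generalization bounds via lifting. Preprint, 2025.

\bibitem{McSherryTa07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2007.

\bibitem{Milman07}
E.~Milman.
A remark on two duality relations.
\emph{Integral Equations and Operator Theory}, 57:217--228, 2007.

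\bibitem{OpenAI26}
OpenAI.
Counterexamples to the duality conjecture for metric entropy.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{Pietsch72}
A.~Pietsch.
\emph{Theorie der Operatorenideale (Zusammenfassung)}.
Friedrich-Schiller-Universit\"at Jena, 1972.

\bibitem{YangBa99}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27:1564--1599, 1999.

\bibitem{Zadik26}
I.~Zadik.
A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
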